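# The price of caution in causal model selection: a sharp limit for dense graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cautious model selection procedure deletes edges from the complete graph while avoiding the deletion of any true edge. We determine how many edges such a procedure can delete in a dense Gaussian model. The true graph is an Erdős–Rényi DAG on $p$ variables with unknown order and $k$ missing edges, where $k\to\infty$ and $k\le p^{1-\eta}$ for a fixed $\eta>0$. Its correlation matrix is drawn from the DAG-adapted onion distribution. With $n=k^{\theta p/k}$ observations, the largest fraction of the missing edges that can be found is asymptotically $\max(0,1-\theta^{-2})$. The lower bound holds for every procedure, even one allowed $p^{2-\nu}$ deletions for a fixed $\nu>0$. It is attained by an exhaustive search that combines equivalence tests with an entropy penalty and whose output is, with high probability, Markov equivalent to a super-DAG of the truth. In the same model, the equivalence-testing PC algorithm, with a tolerance that satisfies the hypothesis of its consistency theorem, deletes nothing before $n=4^{p-o(p)}$.

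## 1 Introduction

When an estimated graph is used to choose adjustment variables, its two kinds of error have different costs. A superfluous edge may reduce efficiency, whereas an omitted edge may cause bias. Malinsky (2024) argues on this basis for *cautious* selection, particularly when the true graph is dense. His algorithm, e-PC, deletes an edge only when an equivalence test shows that some partial correlation is smaller than a tolerance $\delta$. For fixed $p$, he proves that the estimated skeleton eventually contains the true one if $\delta$ is at most the smallest nonzero partial correlation $\delta_0$.

The complete graph has the same property. To see how far this guarantee can be improved, one must therefore ask how many edges can safely be deleted at a given sample size. We answer this question for nearly complete random DAGs with random parameters.

Existing lower bounds address other questions. The closest work is that of Uhler et al. (2013), who show for trees, cycles and certain bipartite graphs that a large volume of parameters lies near an unfaithful distribution. Their results limit algorithms that threshold partial correlations. They leave open how this obstacle relates to penalized likelihood, which van de Geer and Bühlmann (2013) analyze under a different condition. Minimax rates for exact recovery are known under equal error variances (Gao et al., 2022) and for polyforests (Gao et al., 2025). Franquesa Monés et al. (2026) prove an exponential lower bound on the number of queries to an exact independence oracle. Their argument, like ours, uses the many possible separating sets inside a clique. Jahn et al. (2026) control false inclusions, which is the opposite error. We know of no earlier sharp bound on partial recovery of missing edges that applies to all procedures.

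We make three contributions, all for the model of Section 2.2. First, we prove that at $n=k^{\theta p/k}$ no procedure safely finds more than a fraction $\max(0,1-\theta^{-2})+o(1)$ of the $k$ missing edges. In particular, polynomially many observations find a vanishing fraction. Second, we give a procedure that attains this fraction and also protects orientations. Third, we show that the guarantee for e-PC is uninformative until $n=4^{p-o(p)}$, although $e^{o(p)}$ observations suffice to find almost all missing edges.

Two ideas come from the study of planted structures. The lower bound uses the standard truncated second moment method (e.g., Arias-Castro and Verzelen, 2014). The principle that the densest part of a planted object is recovered first is developed for planted subgraphs by Lee et al. (2025). Their theorems do not apply here, because conditional independence constraints interact through a common covariance matrix.

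## 2 Background

### 2.1 Cautious selection

We write $\mathcal G_0$ for the true DAG on the vertex set $V$ and $\operatorname{sk}(\mathcal G_0)$ for its skeleton. A *super-DAG* of $\mathcal G_0$ is a DAG containing all its directed edges. An adjustment set that is valid in a super-DAG is valid in $\mathcal G_0$ (Peters and Bühlmann, 2015, Proposition 3; Malinsky, 2024, Theorem 1).

Let $\rho_{ij.S}$ be a partial correlation, $\widehat\rho_{ij.S}$ its sample version, and $z$ Fisher's transformation. At level $\alpha$, e-PC deletes $i-j$ when a tested set $S$ satisfies
$$|z(\widehat\rho_{ij.S})|<z(\delta)-\frac{\Phi^{-1}(1-\alpha)}{\sqrt{n-|S|-3}}.\tag{1}$$
It tests sets of current neighbors in order of increasing size.

### 2.2 A model for dense graphs

Limits are taken as $p\to\infty$, with $\eta,\theta>0$ fixed. We use the following assumptions.

- **(A1)** The $p$ vertices are ordered uniformly at random. $\mathcal G_0$ is the complete DAG for this order with a uniformly random set $M$ of $k$ edges removed. Here $k\to\infty$ and $k\le p^{1-\eta}$.

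- **(A2)** Let $g_j$, $j\in V$, be independent standard Gaussian vectors in $\mathbb R^{p+1}$. Following the causal order, set
$$x_j=g_j-P_{U_j}g_j,\qquad U_j=\operatorname{span}(x_v:v\text{ precedes }j)\ominus\operatorname{span}(x_v:v\in\mathrm{Pa}_j),$$
where $P$ denotes orthogonal projection and $\ominus$ orthogonal complement. Let $\Sigma_{ij}=\langle x_i,x_j\rangle$. The data are $n$ independent centered Gaussian observations whose covariance is the correlation matrix of $\Sigma$.

- **(A3)** $\log n=(\theta+o(1))\,(p/k)\log k$.

Assumption (A2) defines a linear structural equation model on $\mathcal G_0$. Write $[j]=\{1,\dots,j\}$ and name vertices by their positions in the order. Given the earlier equations, the coefficients and error variance of vertex $j$ are independent, with
$$\beta_j\sim N\big(0,(\Sigma_{\mathrm{Pa}_j\mathrm{Pa}_j})^{-1}\big),\qquad \sigma_j^2\sim\chi^2_{p+2-j}.\tag{2}$$

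For a complete DAG, the correlation matrix is uniform over all correlation matrices. When the sources come first in the order, as they do here with probability tending to one, its law is the DAG-adapted onion distribution of Andrews and Kummerfeld (2024). They proposed this distribution as a benchmark that avoids the clues to the causal order found in other simulation designs.

## 3 Why Missing Edges Are Hard to Find

The following heuristic explains the answer and is not used in the proofs. A false independence holds to within sampling error with probability about $n^{-1/2}$. Each observed independence therefore supplies evidence of size $\frac12\log n=\frac\theta2(p/k)\log k$, which must pay for the search over conditioning sets.

Separating sets in a nearly complete DAG are essentially initial segments of the causal order, so they are nested and share this cost. Call the later endpoint of a missing edge its *head*. Near position $tp$, consecutive heads are about $p/(2tk)$ positions apart. Specifying the variables between two of them costs about $\frac{p}{2tk}\log k$. The evidence exceeds the cost when $t>1/\theta$. The fraction of heads in that region is
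$$f(\theta)=\max(0,\,1-\theta^{-2}).$$

## 4 An Entropy-Penalized Approach to Deleting Edges

A *triple* $(i,j,A)$, with distinct $i,j\in A\subseteq V$, stands for the statement that $i$ and $j$ are independent given $A\setminus\{i,j\}$. A *chain* is a possibly empty sequence $F=(i_s,j_s,A_s)_{s\le h}$ such that

- $A_1\subset\dots\subset A_h$;
- $j_s\notin A_{s-1}$ for $s>1$;
- the pairs $\{i_s,j_s\}$ are disjoint.

Its entropy is the logarithm of the number of nested families with the same sizes:
$$H(F)=\log\binom{p}{|A_1|,\ |A_2|-|A_1|,\ \dots,\ p-|A_h|}.$$

Set $\tau=p/\sqrt n$ and $\lambda=\frac12\log n-\log^2p$. The procedure has four steps.

1. A triple *passes* if its sample partial correlation is at most $\tau$ in absolute value.
2. A passing triple is *certified* if no triple obtained by adding or removing one conditioning variable passes.
3. Among chains of certified triples, choose $\widehat F$ to maximize $\lambda|F|-H(F)$.
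4. Order $V$ so that each $A_s$ is an initial segment ending in $j_s$. Return the complete DAG for this order with the edges $i_s\to j_s$ removed. Call it $\widehat{\mathcal G}$.

Step 1 is an equivalence test with margin $2\tau$. Step 3 resembles the sparsest permutation method (Raskutti and Uhler, 2018), with a penalty on the size of the model class as in extended BIC (Chen and Chen, 2008). The procedure uses neither $k$ nor $\theta$. We make no claim of computational efficiency.

## 5 Theoretical Guarantees

Probabilities refer jointly to the graph, the parameters and the data. All proofs are in the Appendix.

**Theorem 1.** *Assume (A1)–(A3) and fix $\gamma,\nu>0$. For every procedure, possibly randomized, that returns a set $\mathcal D$ of vertex pairs,*
$$\mathbb P\big(|\mathcal D|\le p^{2-\nu}\ \text{ and }\ |\mathcal D\cap M|\ge(f(\theta)+\gamma)k\big)\to0.$$

A procedure that deletes no true edge makes at most $k$ deletions. Thus, with probability tending to one, any estimated graph with at least $(f(\theta)+\gamma)k$ missing edges omits a true adjacency. Tolerating many false deletions does not help. The theorem covers every tuning rule for e-PC, as well as score-based and Bayesian methods, and it holds even if they know the generating distribution.

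**Theorem 2.** *Assume (A1)–(A3). With probability tending to one, the graph $\widehat{\mathcal G}$ of Section 4 is Markov equivalent to a super-DAG of $\mathcal G_0$. Its number of missing edges, divided by $k$, converges in probability to $f(\theta)$.*

The first conclusion is stronger than containment of the skeleton. It says that one DAG in the selected equivalence class supplies valid adjustment sets for all effects at once.

Together the theorems identify the optimal number of superfluous edges. For $\theta\ge1$ it is
$$(1+o(1))\,k\left(\frac{p\log k}{k\log n}\right)^{2}.$$
Halving this number requires raising the sample size to the power $\sqrt2$. For example, when $k=\sqrt p$, a positive fraction first becomes recoverable at $\log n\sim\frac12\sqrt p\log p$.

We next compare e-PC with this limit.

**Theorem 3.** *Assume (A1) and (A2). With probability tending to one, $\delta_0\le2^{-p+o(p)}$. Suppose also that $p^2\le n\le(4-\gamma)^p$ for a fixed $\gamma\in(0,3)$. Then each of the following holds with probability tending to one.*

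*(a) If $\delta\le\delta_0$ and $\alpha\le\alpha_0$ for a fixed $\alpha_0<1/2$, then e-PC returns the complete graph.*

*(b) If $\alpha<1/2$ and $a>\Phi^{-1}(1-\alpha)$ are fixed, $\delta=a/\sqrt n$, and the size of the conditioning sets is not capped, then e-PC deletes a true edge.*

Part (a) concerns the tolerances covered by Malinsky's consistency theorem. Part (b) concerns the scaling used in his simulations, although those simulations also cap the conditioning sets.

## 6 Conclusion

In this model, the difficulty of cautious selection depends on how closely the missing edges are spaced along the causal order. Assessing nested independences jointly reduces the sample size needed from $4^{p-o(p)}$ to $k^{\theta p/k}$, and no method improves on the resulting curve.

Our results are asymptotic and use the parameter distribution (A2). They do not cover independent edge weights with equal error variances, which carry additional information about the order, or graphs with $p^{1-o(1)}$ or more missing edges. We do not know whether the curve can be attained in polynomial time.

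## Appendix

Positive constants $c,C$ may change between lines and depend only on the fixed parameters. "W.h.p." means with probability tending to one. Vertices are named by their positions unless labels are mentioned.

For a missing edge $(i,j)$ with $i<j$, call $i$ its *tail*. Let $M_j$ be the set of tails of $j$, and put $r_j=|M_j|=\dim U_j$ and $r(I)=\sum_{j\in I}r_j$. A missing edge is *isolated* if it shares no endpoint with another. Put
$$R=\lceil1/\eta\rceil+1,\qquad \ell=\lceil(p/k)\log^3k\rceil,\qquad K^A=(\Sigma_{AA})^{-1}.$$
Under (A3) we have $p^\eta\le\log n\le p$ for large $p$.

### A.1 Preliminary lemmas

**Lemma 1.** *Under (A1), the following hold w.h.p., uniformly over intervals $I\subseteq[p]$.*

- *(G1) Each vertex lies on at most $R$ missing edges, and all but $o(k)$ missing edges are isolated.*
- *(G2) If $|I|\ge\ell$, then $r(I)=\sum_{j\in I}2kj/p^2+o(k|I|/p)$. Also $r([2\ell])=0$.*
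- *(G3) If $|I|\ge p/(2k)$, then only $o(|I|)$ vertices of $I$ lie on missing edges.*

*Proof.* The expected number of vertices on more than $R$ missing edges is $O(p(k/p)^{R+1})=o(1)$. The expected number of intersecting pairs of missing edges is $O(k^2/p)=o(k)$. This gives (G1).

The remaining counts are hypergeometric and obey Chernoff bounds. Divide $[p]$ into cells of length $\lceil(p/k)\log^2k\rceil$. The count $r$ of a cell has mean $O(\log^2k)$, and it deviates by more than $\log^{7/4}k$ with probability $o(1/k)$. Summing over cells gives the estimate in (G2). Also $\mathbb E\,r([2\ell])=O(\log^6k/k)\to0$.

An interval of length $\lceil p/(2k)\rceil$ meets $O(1)$ missing edges in expectation, and it meets more than $\log p$ with probability $o(1/p)$. Since $\log p=o(p/k)$, (G3) follows. ∎

**Lemma 2.** *If nonnegative integers $n_0,\dots,n_h$ sum to $N\ge e\ell$, then*
$$\log\binom N{n_0,\dots,n_h}\ge\Big(\sum_i\min(n_i,\ell)-\ell\Big)\log\frac N{e\ell}.$$

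*Proof.* Moving a unit from any other part to the largest part does not increase the coefficient. Reduce every other part to $\min(n_i,\ell)$ in this way. The reduced parts have total $s\ge\sum_i\min(n_i,\ell)-\ell$. The coefficient is now at least $N(N-1)\cdots(N-s+1)/\ell^s\ge(N/(e\ell))^s$. ∎

**Lemma 3.** *Let $\mathcal C$ be the event that all eigenvalues of $\Sigma$ lie in $[p^{-3},p^3]$. Then $\mathbb P(\mathcal C\mid\mathcal G_0)\to1$, uniformly in $\mathcal G_0$.*

*Proof.* The upper bound follows from $\mathbb E\operatorname{tr}\Sigma\le p(p+1)$. Let $\kappa_j=(e_j-\beta_j)/\sigma_j$, where $e_j$ is a coordinate vector and $\beta_j$ is padded with zeros. Then
$$K^{[j]}=\sum_{l\le j}\kappa_l\kappa_l^\top.\tag{3}$$
Put $\Theta_j=\operatorname{tr}K^{[j]}$. By (2), $\mathbb E(|\beta_j|^2\mid\text{past})\le\Theta_{j-1}$, and $\mathbb E\sigma_j^{-2}=1/(p-j)$ for $j<p$. Hence
$$1+\mathbb E\Theta_j\le(1+\mathbb E\Theta_{j-1})\Big(1+\frac1{p-j}\Big),$$
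which gives $1+\mathbb E\Theta_{p-1}\le p$. Finally, $\Theta_p=\Theta_{p-1}+(1+|\beta_p|^2)/\sigma_p^2$ and $\sigma_p^2\ge p^{-1/2}$ w.h.p. Markov's inequality gives $\Theta_p\le p^3$ w.h.p. ∎

**Lemma 4.** *Let $U\subset\mathbb R^{p+1}$ have dimension $r\le R$. Take at most $p$ independent standard Gaussian vectors, independent of $U$. With probability $1-O(p^{-2})$ the following holds for all $d\ge2R$. If a subspace $U'$ is orthogonal to $d$ of these vectors, then $\operatorname{dist}(u,U')\ge c(d/p)^5$ for every unit vector $u\in U$.*

*Proof.* Let $Y$ have the Gaussian vectors as columns. Then $\|Y\|\le3\sqrt p$ except with exponentially small probability. For a set $D$ of $d$ columns, the map $u\mapsto Y_D^\top u$ on $U$ is a $d\times r$ Gaussian matrix. Its least singular value is at least $r^{-1/2}$ times the least distance from one of its columns to the span of the others. Each squared distance is $\chi_q^2$ with $q=d-r+1\ge d/2$.

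Use $\mathbb P(\chi_q^2\le sq)\le(es)^{q/2}$ with $es=(d/(ep))^8$. There are at most $(ep/d)^d$ sets $D$, so the total failure probability is at most
$$R\sum_{2R\le d\le p}(d/(ep))^d=O(p^{-2}).$$
Otherwise $|Y_D^\top u|\ge c\sqrt d\,(d/p)^4$ for all such $D$ and all unit $u\in U$. If $U'$ is orthogonal to the columns in $D$, then $|Y_D^\top u|\le\|Y\|\operatorname{dist}(u,U')$. The claim follows. ∎

### A.2 The lower bound

Put $\varepsilon=n^{-1/2}e^{-\log^2p}$. The *smoothed model* is obtained from (A2) by using the recursion $x_j=g_j-(1-\varepsilon)P_{U_j}g_j$.

**Lemma 5.** *Given $\mathcal G_0$ and its order, the total variation distance between the laws of the data in the original and smoothed models tends to zero, uniformly.*

*Proof.* Describe $g_j$ by three independent quantities:

- the coefficients $\beta_j$ of its projection on the span of the parents;
- the coordinates $\zeta_j$ of $P_{U_j}g_j$ in the Gram–Schmidt basis obtained from the tails of $j$;
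- the length $\sigma_j$ of its remaining component.

A list of these parameters determines both an original Gram matrix $\Sigma^0$ and a smoothed one $\Sigma^\varepsilon$. They have the same residual variances. Their regression functions at $j$ differ by a variable with $\Sigma^\varepsilon$-variance $\varepsilon^2|\zeta_j|^2$. Thus
$$\Delta:=\mathrm{KL}\big(N(0,\Sigma^\varepsilon)\,\|\,N(0,\Sigma^0)\big)=\sum_j\frac{\varepsilon^2|\zeta_j|^2}{2\sigma_j^2},\qquad \mathbb E\sqrt\Delta\le2k\varepsilon.$$

Generate the parameters in order and then the data. The total variation distance between the joint laws is at most the sum of the expected distances between successive conditional laws, with expectations taken in the original model.

The laws of $\zeta_j$ and $\sigma_j$ agree. The laws of $\beta_j$ are given by (2) with $\Sigma^0$ and $\Sigma^\varepsilon$, respectively. Inverting two covariance matrices reverses their KL divergence, and marginalizing decreases it. Pinsker's inequality therefore bounds each of these $p$ distances by $\sqrt\Delta$.

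On $\mathcal C\cap\{\Delta\le1/100\}$, the eigenvalues of $(\Sigma^0)^{-1}\Sigma^\varepsilon$ are within $C\sqrt\Delta$ of one. The two correlation matrices then differ by at most $p^C\sqrt\Delta$ in norm, and the original one has least eigenvalue at least $p^{-6}$. So the conditional laws of the data are within $p^C\sqrt{n\Delta}$. The total is $o(1)+p^C\sqrt n\,\varepsilon=o(1)$. ∎

**Proof of Theorem 1.** By Lemma 5 we may work in the smoothed model.

*Step 1: a cut in the order.* Fix $0<\xi<\xi'<\min(1,1/\theta)$ with $1-\xi^2<f(\theta)+\gamma/3$, and put $w=p/(2\xi'k)$. Let $m$ be the smallest minimizer of $r([t])-t/w$ over integers $0\le t\le\xi p$.

By (G2), every interval $I\subseteq[1,\xi p]$ with $|I|\ge\ell$ has $r(I)<|I|/w$. This fact and the minimality of $m$ imply that $m\ge\xi p-\ell-1$ and
$$r(I)\le|I|/w\quad\text{for intervals }I\subseteq[m]\text{ with }|I|\ge\ell\text{ or }\max I=m.\tag{4}$$

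Call a missing edge *early* if its head is in $[m]$. All but $(1-\xi^2+o(1))k$ missing edges are early. Let $\mathcal B$ be the event that $|\mathcal D|\le p^{2-\nu}$ and $\mathcal D$ contains at least $\gamma k/3$ early missing edges that meet no other early missing edge. By (G1), it suffices to prove $\mathbb P(\mathcal B)\to0$.

*Step 2: conditioning.* Condition on the following:

- all the numbers $r_j$;
- the early missing edges, as pairs of positions;
- the set $V_0$ of labels in $[m]$, and the labels at all later positions;
- the labels of the tails of every head after $m$.

Given the $r_j$, the tail sets are independent uniform subsets of the predecessors. The assignment of $V_0$ to $[m]$ therefore remains uniform. Later vectors, and then the data, are generated from $(x_v)_{v\in V_0}$ without reference to this assignment. So $\mathcal D$ is a randomized function of $(x_v)_{v\in V_0}$. We may assume (G2), and (G1) and (G3) for the early missing edges, since these properties are determined by the conditioning.

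Call a position in $[m]$ *ordinary* if it lies on no early missing edge. There are $N=m-O(k)$ such positions. Let $\Lambda$ give the labels of the other positions in $[m]$, and let $\pi$ assign the remaining labels to the ordinary positions.

Let $Q$ make the vectors $(x_v)_{v\in V_0}$ independent standard Gaussians, independent of $\Lambda$. Under $Q$, disjoint missing edges receive uniformly random disjoint pairs of labels, independently of $\mathcal D$. Revealing these pairs one at a time gives
$$Q(\mathcal B)\le2^k\left(\frac{p^{2-\nu}}{\binom{m-2k}2}\right)^{\gamma k/3}\le p^{-ck}.\tag{5}$$

*Step 3: a truncated second moment.* Fix $\Lambda$. Given $\pi$, the density of the vectors relative to $Q$ is $L^\pi=\prod_jL_j^\pi$, where the product is over heads in $[m]$ and
$$L_j^\pi=\varepsilon^{-r_j}\exp\big(-\tfrac12(\varepsilon^{-2}-1)|P_{U_j^\pi}x_j|^2\big).$$

Let $\Gamma^\pi$ be the event that, for every such head $j$, the conclusion of Lemma 4 holds for $U_j^\pi$ and the ordinary vectors that $\pi$ places after $j$. In the model determined by $\pi$, those vectors are independent standard Gaussians, independent of $U_j^\pi$. Thus $\Gamma^\pi$ has probability $1-o(1)$.

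Put $\widetilde L=\mathbb E_\pi[L^\pi1_{\Gamma^\pi}]$. The event $\mathcal B$ does not involve $\pi$, so Cauchy–Schwarz gives
$$\mathbb P(\mathcal B)\le o(1)+\big(\mathbb E_Q\widetilde L^2\cdot Q(\mathcal B)\big)^{1/2}.$$
By (5), it remains to prove $\mathbb E_Q\widetilde L^2\le p^{o(k)}$.

Take independent assignments $\pi,\pi'$. Let $d_j$ count the ordinary labels placed before $j$ by $\pi'$ but not by $\pi$. Under $Q$, expose all non-head vectors and then the head vectors in order. Both $U_j^\pi$ and $U_j^{\pi'}$ are known before $x_j$ is exposed. If $\phi_1,\dots,\phi_{r_j}$ are their principal angles, Gaussian integration gives
$$\mathbb E_Q(L_j^\pi L_j^{\pi'}\mid\text{past})=\prod_l\big(1-(1-\varepsilon^2)^2\cos^2\phi_l\big)^{-1/2}\le\prod_l\frac1{\max(\varepsilon,\sin\phi_l)}.$$

The space $U_j^{\pi'}$ is orthogonal to the $d_j$ vectors just counted. On $\Gamma^\pi$, every sine is therefore at least $c(d_j/p)^5$ whenever $d_j\ge2R$. Bound $1_{\Gamma^\pi}$ by the product of the indicators of these angle conditions. Each indicator is known before the corresponding head is exposed, so we may integrate the heads in reverse order. With $b=p/\log p$, this gives
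$$\mathbb E_Q\widetilde L^2\le(C\log p)^{5k}\,\mathbb E_{\pi,\pi'}\big[\varepsilon^{-N_0}p^{5N_1}\big],\tag{6}$$
where
$$N_0=\sum_jr_j1\{d_j<2R\},\qquad N_1=\sum_jr_j1\{d_j<b/4\}.$$

*Step 4: overlaps of two orders.* Choose $q>1$ with $q\theta\xi'<1$, and let $q'$ be its conjugate exponent.

Heads with fewer than $b$ ordinary positions on one side contribute $o(k)$ to $\sum_j r_j$, by (G2). For any other head, $d_j$ is hypergeometric with mean at least $b/2$, so $\mathbb P(d_j<b/4)\le e^{-b/16}$. Since $k\log p=o(b)$,
$$\mathbb E\,p^{5q'N_1}\le p^{o(k)}+ke^{-b/16}p^{5q'k}=p^{o(k)}.\tag{7}$$

Next let $J$ be a nonempty set of heads in $[m]$. It splits the ordinary positions into consecutive groups of sizes $n_0,\dots,n_{|J|}$. Given $\pi$, the condition $d_j<2R$ leaves at most $p^{4R}$ choices for the set of labels that $\pi'$ places before $j$. Hence
$$\mathbb P(d_j<2R\text{ for all }j\in J)\le p^{4R|J|}\binom N{n_0,\dots,n_{|J|}}^{-1}.$$

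Let $I_J=[m]\cap\bigcup_{j\in J}[j,j+\ell)$. Each maximal interval of $I_J$ satisfies (4). It also contains a head, so its length is at least $w\ge p/(2k)$. By (G3), $I_J$ thus contains at least $(1-o(1))w\,r(J)$ ordinary positions. It contains at most $\sum_{i\ge1}\min(n_i,\ell)$ of them. Moreover, $n_0\ge\ell$ by (G2) and (G3). Lemma 2 now gives, uniformly in $J$,
$$\log\binom N{n_0,\dots,n_{|J|}}\ge(1-o(1))\,r(J)\,w\log k.$$

On the other hand, $\log(1/\varepsilon)=(\theta\xi'+o(1))w\log k$. Summing over the possible sets $J=\{j:d_j<2R\}$, including the empty set, yields
$$\mathbb E\,\varepsilon^{-qN_0}\le\sum_J\big(p^{4R}e^{-cw\log k}\big)^{|J|}\le(1+1/p)^k\le e.\tag{8}$$
Here we used $w\ge p^\eta/2$. Hölder's inequality and (6)–(8) give $\mathbb E_Q\widetilde L^2\le p^{o(k)}$. ∎

### A.3 The upper bound

Return to the original model, and fix a graph satisfying (G1)–(G3). The variables in the next lemma are the entries of each $\kappa_j$ in (3) at $j$ and at $\mathrm{Pa}_j$.

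**Lemma 6.** *If $\psi$ is a nonzero integer polynomial of degree at most $d$ in these variables and $0<t<1$, then $\mathbb P(\mathcal C,\ |\psi|<t^d)\le2dp^3t$.*

*Proof.* Expose the $\kappa_j$ in order, taking the entry $1/\sigma_j$ first. By (2), that entry has density at most $p+1$. Each other entry is conditionally Gaussian. Its conditional variance is at least $p^{-6}$ provided $\sigma_j^2\le p^3$ and $\|\Sigma_{[j-1][j-1]}\|\le p^3$. These conditions are determined by the past and hold on $\mathcal C$. So the relevant conditional densities are at most $p^3$.

The claim is trivial for constant $\psi$. Otherwise, let the last variable occurring in $\psi$ have degree $s\ge1$ and leading coefficient $\psi_1$. If $|\psi|<t^d$, then either $|\psi_1|<t^{d-s}$ or that variable lies within $t$ of one of $s$ complex roots determined by the past. The second alternative contributes at most $2sp^3t$. Apply induction to the first. ∎

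Put $R'=R^2+2R$. Call a triple $(i,j,A)$ *near* if $|[\max A]\setminus A|\le R'$, and *far* otherwise. For a suitable $C$, the following hold w.h.p.

- **(E1)** Every near triple that is not a d-separation has $|\rho|\ge p^{-C}$.
- **(E2)** For every head $z$ and every set $D\subseteq[z-1]\setminus M_z$ of $r_z$ vertices adjacent to all of $M_z$, we have $|\det K^{[z-1]}_{D,M_z}|\ge p^{-C}$.

For (E1), put $z=\max A$ and $D=[z]\setminus A$. The Schur complement formula gives
$$K^A_{ij}=\det K^{[z]}_{\{i\}\cup D,\{j\}\cup D}\big/\det K^{[z]}_{D,D}.$$
By (3), the numerator is an integer polynomial of bounded degree. It is nonzero because d-separation is complete for linear Gaussian models (Spirtes et al., 2000). On $\mathcal C$, the denominator is at most $p^{3R'}$ and $|\rho|\ge|K^A_{ij}|/p^3$.

The determinant in (E2) is also a nonzero integer polynomial of bounded degree. To see that it is nonzero, match $D$ with $M_z$. Set the diagonal variables and the variables on the matching edges to one, and all others to zero. The submatrix is then a permutation matrix.

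Both statements involve only $p^{O(1)}$ polynomials, so they follow from Lemma 6 and a union bound. Let $\mathcal E$ be the intersection of $\mathcal C$, (E1) and (E2).

**Lemma 7.** *For every fixed chain of $h$ far triples,*
$$\mathbb P(\mathcal E,\ \text{all }h\text{ triples have }|\rho|\le2\tau)\le(p^C\tau)^h.$$

*Proof.* Group the triples by $z=\max A_s$, and expose $x_1,x_2,\dots$ in order. It suffices to bound the conditional probability for one group by $(p^C\tau)^{h'}$, where $h'$ is its size. We condition on $x_1,\dots,x_{z-1}$, and may assume that these vectors satisfy the eigenvalue bounds and (E2) for $z$.

Number the group $1,\dots,h'$. Put $B_s=A_s\setminus\{z\}$ and $T_s=\{i_s,j_s\}\setminus\{z\}$. Regress $x_z$ on $(x_v)_{v\in B_s}$, obtaining coefficients $\beta^s$ and squared residual length $\omega_s$. For $u,v\in B_s$,
$$K^{A_s}_{uv}=K^{B_s}_{uv}+\beta^s_u\beta^s_v/\omega_s,\qquad K^{A_s}_{uz}=-\beta^s_u/\omega_s.$$
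On $\mathcal C$, the inequality $|\rho|\le2\tau$ for triple $s$ therefore implies an event $E_s$ defined as follows:
$$\begin{cases}|\beta^s_u|,|\beta^s_v|\le p^3\ \text{ and }\ |\beta^s_u\beta^s_v+K^{B_s}_{uv}\omega_s|\le2p^6\tau,&\text{if }T_s=\{u,v\},\\[2pt] |\beta^s_u|\le2p^6\tau,&\text{if }T_s=\{u\}.\end{cases}$$

*Case 1: $z$ is not a head.* Then $x_z$ is standard Gaussian. Let $W_s$ be the span of the vectors indexed by $T_1\cup\dots\cup T_s$, and let $\mathcal F_s$ be generated by $P_{W_s^\perp}x_z$. These σ-fields decrease with $s$.

Adding an element of $W_s$ to $x_z$ changes no $\omega_{s'}$ with $s'\ge s$. Since the pairs are disjoint, it also changes no $\beta^{s'}_{T_{s'}}$ with $s'>s$. Thus $\omega_s$ and all $E_{s'}$ with $s'>s$ are $\mathcal F_s$-measurable.

Given $\mathcal F_s$, the vector $\beta^s_{T_s}$ is Gaussian with covariance at least $p^{-3}I$. For any $y_0$ and $0<t\le L^2$, the set $\{(y,y')\in[-L,L]^2:|yy'-y_0|\le t\}$ has area at most $4t(1+\log(L^2/t))$. Since $\log(1/\tau)\le p$, we obtain $\mathbb P(E_s\mid\mathcal F_s)\le p^C\tau$. Conditioning successively on $\mathcal F_1,\mathcal F_2,\dots$ gives the required bound.

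*Case 2: $z$ is a head.* Write $U=U_z$, $r=r_z$ and $E=\operatorname{span}(x_v:v\in B_{h'})$. All the events $E_s$ depend on $x_z$ only through
$$(y,\omega)=(P_Ex_z,\ |P_{E^\perp}x_z|^2).$$
On $\mathcal C$ we have $\omega\ge p^{-3}$. We show that in this region the density of $(y,\omega)$ is at most $p^C$ times its density in Case 1, which completes the proof.

The triple is far, so (G1) lets us choose a set $D\subseteq[z-1]\setminus B_{h'}$ as in (E2). Let $(x_v^*)_{v<z}$ be the dual basis of $(x_v)_{v<z}$ in its span. Its Gram matrix is $K^{[z-1]}$. The vectors $x_v^*$ with $v\in M_z$ span $U$, and those with $v\in D$ are orthogonal to $E$. By (E2) and the eigenvalue bounds, $K^{[z-1]}_{D,M_z}$ has least singular value at least $p^{-C}$. Taking inner products with the $x_v^*$, $v\in D$, therefore gives
$$\operatorname{dist}(u,E)\ge p^{-C}|u|\qquad\text{for all }u\in U.$$

Let $d=\dim E^\perp\ge r+2$. Decompose $U^\perp=H_1\oplus H_2$ orthogonally, where $H_2=(E+U)^\perp$ has dimension $d-r$. The projection $P_E$ maps $H_1$ bijectively onto $E$. Its Jacobian $\mathcal J$ is the product of the sines of the principal angles between $U$ and $E$, so $\mathcal J\ge p^{-C}$.

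Write $|P_{H_1}x_z|^2=|y|^2+q(y)$, with $q(y)\ge0$. Since $x_z$ is standard Gaussian on $U^\perp$, the variable $\omega-q(y)$ is $\chi^2_{d-r}$ and independent of $y$. If $\varphi_d$ denotes the $\chi^2_d$ density, the ratio of the two densities of $(y,\omega)$ is
$$\mathcal J^{-1}e^{-q(y)/2}\,\frac{\varphi_{d-r}(\omega-q(y))}{\varphi_d(\omega)}\le\mathcal J^{-1}(d/\omega)^{r/2}\le p^C.\qquad∎$$

**Proof of Theorem 2.** Partial correlations are scale invariant, so we may take the data to have covariance $\Sigma$. W.h.p. the sample covariance lies between $(1\pm C\sqrt{p/n})\Sigma$ in the positive semidefinite order. These inequalities pass to submatrices and Schur complements. Hence every sample partial correlation is within $C\sqrt{p/n}\le\tau$ of its population value.

Work on this event and on $\mathcal E$. Every d-separation passes, and every passing triple has $|\rho|\le2\tau$. By (E1), every passing near triple is a d-separation.

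*Step 1: a certified near triple is a missing edge with $A=[\max(i,j)]$.* Let $i<j$ be d-separated by $S=A\setminus\{i,j\}$, and suppose $A\ne[j]$. We find a second d-separation that differs by one conditioning variable, which contradicts certification. Recall that d-separation is equivalent to separation by $S$ in the moral graph of the ancestors of $A$ (Lauritzen, 1996).

If $v=\max A>j$, remove $v$. The new moral graph is a subgraph of the old one and does not contain $v$, so separation persists.

Otherwise add $v=\min([j]\setminus A)$. If $v$ is an ancestor of $A$, the moral graph is unchanged. If it is not, the moral graph gains only $v$, edges at $v$, and edges among the parents of $v$. Those parents lie in $S\cup\{i\}$. Every new edge thus has an endpoint in $S\cup\{v\}$, and separation again persists.

*Step 2: w.h.p., $(i,j,[j])$ is certified for every isolated missing edge $i<j$.* This triple is a d-separation. Every other vertex $v$ is adjacent to both $i$ and $j$. Removing $v<j$, or adding $v>j$, therefore opens the path through $v$. None of these modified triples passes if it is near. At most $kp$ of them are far, and by Lemma 7 none of those passes w.h.p.

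*Step 3: w.h.p., $\widehat F$ contains no far triple.* Suppose it contains a maximal consecutive run of $h\ge1$ far triples. Let $A_-$ and $A_+$ be the sets immediately before and after the run, using $\emptyset$ and $V$ at the ends. By Step 1, both are initial segments of the true order.

Deleting the run leaves a chain. It lowers $H$ by the logarithm of the number of nested families between $A_-$ and $A_+$ with the same sizes as the run. By optimality of $\widehat F$, that number is at most $e^{\lambda h}$.

There are at most $(p+1)^2$ choices of $A_\pm$, $p^h$ choices of sizes, and $p^{2h}$ choices of pairs. By Lemma 7, the probability that $\mathcal E$ holds and any such run has $|\rho|\le2\tau$ throughout is at most
$$(p+1)^2\sum_{h\ge1}\big(p^{C}e^\lambda\tau\big)^h\to0,$$
because $e^\lambda\tau=pe^{-\log^2p}$.

*Step 4: the selected equivalence class.* By Steps 1 and 3, every triple in $\widehat F$ is a missing edge together with the initial segment ending at its head. Remove these edges from the complete DAG for the true order. The result $\mathcal G^+$ is a super-DAG of $\mathcal G_0$ with the same skeleton as $\widehat{\mathcal G}$.

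In either graph, an unshielded path $i_s-v-j_s$ is a collider exactly when $v\notin A_s$. The two graphs are therefore Markov equivalent (Verma and Pearl, 1990).

*Step 5: the number of deletions.* Put $y=|\widehat F|/k$. Let $I$ be the union of the intervals $(j-\ell,j]$ over the heads $j$ of $\widehat F$, and put $u=|I|/p$. Applying Lemma 2 to the gaps between these heads gives
$$H(\widehat F)\ge(|I|-\ell)\log\frac p{e\ell}\ge(u-o(1))\,p\log k.$$
Applying (G2) to the maximal intervals of $I$ gives $y\le1-(1-u)^2+o(1)$. Consequently
$$\frac{\lambda|\widehat F|-H(\widehat F)}{p\log k}\le\Psi(y)+o(1),\qquad \Psi(y)=\frac{\theta y}2-1+\sqrt{1-y}.$$
The function $\Psi$ is continuous and strictly concave on $[0,1]$, with unique maximizer $f(\theta)$.

If $\theta\le1$, the empty chain has score $0=\Psi(f(\theta))$. If $\theta>1$, let $F_0$ consist of the isolated missing edges with heads beyond $p/\theta$. By Step 2, this is a chain of certified triples. By (G1) and (G2), it has $(f(\theta)+o(1))k$ members. Choosing its first set and then assigning the remaining vertices to blocks shows that
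$$H(F_0)\le p\log2+(1-1/\theta)\,p\log(k+1).$$
Its score is thus at least $(\Psi(f(\theta))-o(1))\,p\log k$.

In both cases optimality gives $\Psi(y)\ge\Psi(f(\theta))-o(1)$. Hence $y\to f(\theta)$ in probability. ∎

### A.4 The equivalence-testing PC algorithm

**Proof of Theorem 3.** Let $X$ have columns $x_v$. Up to rescaling the variables, the sample covariance has the law of $X^\top WX$, where $W$ is an independent normalized Wishart matrix. For $n\ge p^2$, the eigenvalues of $W$ lie in $[1/2,2]$ w.h.p. We treat such a $W$ and the population case $W=I$ together.

Vertices on no missing edge have independent standard Gaussian vectors. Among them choose a vertex $i$, a set $J$ of $\lceil\log p\rceil$ further vertices, and the set $Z$ of all the rest. Then $|Z|=p-o(p)$. There are $B=2^{p-o(p)}$ sets $S\subset Z$ of size $\lfloor|Z|/2\rfloor$.

Let $\tilde x_S$ be the residual of $x_i$ on $(x_v)_{v\in S}$ in the inner product defined by $W$, and put $u_S=W\tilde x_S/|W\tilde x_S|$. This unit vector is orthogonal to $x_v$ for $v\in S$, and independent of the vectors indexed by $Z\setminus S$. On $\mathcal C$, for $j\in J$, the partial correlation of $i,j$ given $S$ computed from $X^\top WX$ has absolute value at most $2p^{3/2}|\langle x_j,u_S\rangle|$.

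Call $S$ *good* if the sine of the angle between $u_S$ and $u_{S'}$ is at least $c(d/p)^5$ for every $S'$ with $d=|S'\setminus S|\ge2R$. By Lemma 4 and Markov's inequality, at least half the sets are good w.h.p. Condition on $W$, $x_i$ and $(x_v)_{v\in Z}$ with this property.

Let $t=p^{4R}/B$, and let $Y_j$ count the good sets with $|\langle x_j,u_S\rangle|\le t$. Then $cp^{4R}\le\mathbb EY_j\le p^{4R}$. Two projections at angle $\phi$ have joint density at most $1/(2\pi\sin\phi)$. For each $S$, at most $p^{4R}$ sets $S'$ have $d<2R$. For independent uniform $S,S'$, the hypergeometric tail bound gives $\mathbb E[(p/d)^5;\,d\ge1]=O(1)$. Therefore
$$\mathbb EY_j^2\le p^{4R}\,\mathbb EY_j+Ct^2B^2\le Cp^{8R},$$
and so $\mathbb P(Y_j>0)\ge c$. The $Y_j$ are conditionally independent. Thus, w.h.p., some $j\in J$ and some $S$ give a partial correlation of size at most $2^{-p+o(p)}$.

For $W=I$, this partial correlation is nonzero almost surely, which proves the bound on $\delta_0$. Under the conditions of (a), the right side of (1) is then negative, so no edge is deleted.

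Under the conditions of (b), the right side of (1) is at least $c/\sqrt n$, which exceeds $2^{-p+o(p)}$. The vertex $i$ is adjacent to every other vertex in $\mathcal G_0$. Either e-PC deletes an edge at $i$ before testing $(i,j)$ given $S$, or it performs that test and deletes $i-j$. In both cases it deletes a true edge. ∎
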